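# The Unobserved Wall Layer as a Feedback Loop: The Sharp Grashof Exponent for Interior Nudging, Uniformly over Planar Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Pakzad showed that nudging recovers a two-dimensional no-slip Navier–Stokes flow without data from a thin wall layer, and asked whether their bound on its thickness is optimal. In terms of the Grashof number $G$, their bound is of order $G^{-1}$. It depends on the domain only through the first Stokes eigenvalue and the Hardy constant. We prove that, with this dependence, it is optimal up to a factor $\log G$. For each large $G$ we construct a smooth closed channel, depending on $G$, and a list of steady flows whose length is bounded independently of $G$. If a layer of thickness $CG^{-1}\log G$ is unobserved, then every local nudging operator satisfying a mild dissipativity condition fails to recover one of these flows from a generic initial guess. This covers orthogonal interpolants of every resolution and every gain. Tollmien–Schlichting waves amplify the error in a narrow throat, and the unobserved layer carries it around the channel and back into the throat.

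## 1. Introduction

Velocity is hard to measure next to a solid wall, so it matters how much of the wall region a data assimilation scheme may ignore. We study this question for the Navier–Stokes equations (NSE) in a bounded domain $\Omega\subset\mathbb R^2$,
$$\partial_tu+u\cdot\nabla u-\nu\Delta u+\nabla p=f,\qquad \nabla\cdot u=0,\qquad u|_{\partial\Omega}=0.\tag{1.1}$$
Data from a subregion $\Omega_0$ enter the nudged system
$$\partial_tv+v\cdot\nabla v-\nu\Delta v+\nabla q=f+K(u-v),\qquad \nabla\cdot v=0,\qquad v|_{\partial\Omega}=0.\tag{1.2}$$
Typically $K=\mu I_H$, where $\mu$ is the gain and $I_H$ interpolates on $\Omega_0$ at resolution $H$.

Let $\lambda_1$ be the first Stokes eigenvalue, $C_p$ the Hardy constant of $\Omega$, and $G=\|f\|_{L^2}/(\nu^2\lambda_1)$ the Grashof number. Fang and Pakzad [FP] obtain synchronization across an unobserved wall layer of thickness $d\lesssim(\nu/\mu)^{1/2}$, provided $\mu\ge4G^2\nu\lambda_1$ and $H$ is suitably small. With the best choice of $\mu$ and $H$, their condition is
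$$d\sqrt{\lambda_1}\le\frac1{4C_pG}.\tag{1.3}$$
Their simulations suggest that thicker layers are harmless. They ask whether the threshold comes only from the energy method, and call for counterexamples.

Scaling seems to leave much room for improvement. To sustain an eddy of size $d$ and Reynolds number of order one by forcing it directly, one needs $\|f\|_{L^2}\sim\nu^2d^{-2}$. This points to the threshold $G^{-1/2}$.

### Results in this paper

We show that the exponent in (1.3) is nevertheless correct. Normalize $\lambda_1=1$. For each large $G$, Theorem 5.1 provides a smooth domain with $C_p\le8$ and a list of steady flows of Grashof number at most $G$. The length of the list is bounded by an absolute constant. Suppose a wall layer of thickness
$$d=C\,\frac{\log G}{G}$$
is unobserved. Then every local feedback (Definition 2.1) fails on some flow in the list, for a dense $G_\delta$ set of initial guesses. The flow may depend on the feedback, and the domain depends on $G$. For forces of norm at most one, the failure occurs at thickness $C\nu^2\log(1/\nu)$, far below $\nu^{1/2}$.

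The construction has three parts.

1. A weak force along a long, wide loop builds up enough pressure to drive Poiseuille flow at a large fixed Reynolds number through a narrow throat.
2. Growing waves may simply leave the throat and be damped. However, the unobserved layer runs around the whole loop, so the error can circulate a net flux that no gain suppresses.
3. Small steady ripples in the throat convert flux into waves and waves into flux. If all the rippled flows were stable, a perturbation determinant would approximate a multivalued analytic function impossibly well by single-valued ones.

### 1.1. Earlier work

Nudging with general interpolants is due to Azouani, Olson and Titi [AOT]. They require $H^{-2}\gtrsim\lambda_1G^2$ for no-slip walls, but only $H^{-2}\gtrsim\lambda_1G\log G$ on the torus. Biswas, Bradshaw and Jolly [BBJ] obtain approximate recovery from a subregion of the torus, and Del Sarto and Priyasad [DP] treat boundary data under Navier slip. Wang and Zaki [WZ] study unobserved layers in channel turbulence numerically. Titi and Victor [TV] exhibit failures of nudging for non-dissipative equations. We know of no earlier counterexample near the scale (1.3).

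We use the instability of Poiseuille flow proved by Grenier, Guo and Nguyen [GGN]. The idea that feedback turns a convective amplifier into an oscillator is classical in fluid mechanics [HM]. Proposition 4.3 is modelled on Gonchar's principle that very fast rational approximation forces single-valuedness [Go].

### Organization of this paper

Section 2 collects the tools. Section 3 constructs the domain and the reference flow. Section 4 computes the response of the throat. Section 5 states and proves the main theorem, and Section 6 discusses its limits.

## 2. Preliminaries

Let $\mathbf V$ be the space of divergence-free fields in $H^1_0$, and $\mathbf H$ its closure in $L^2$. We write $\|\cdot\|$ for the $L^2$ norm and $\|w\|_{\mathbf V}^2=\|w\|^2+\|\nabla w\|^2$. Spaces are complexified in spectral arguments, and $\langle w,z\rangle=\int w\cdot z$ is always bilinear. Put
$$\nabla^\perp\psi=(\psi_y,-\psi_x),\qquad \operatorname{curl}w=\partial_xw_2-\partial_yw_1,\qquad B_bw=b\cdot\nabla w+w\cdot\nabla b.$$
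The Hardy constant is the least $C_p$ such that $\|w/\operatorname{dist}(\cdot,\partial\Omega)\|\le C_p\|\nabla w\|$ on $H_0^1$.

**Definition 2.1.** A *local feedback* on an open set $\Omega_0\subset\Omega$ is a bounded real linear operator $K$ on $L^2(\Omega)^2$ such that, for real $w,z\in\mathbf V$:

1. $\langle Kw,z\rangle=0$ whenever $w$ or $z$ vanishes on $\Omega_0$;
2. $\langle Kw,w\rangle\ge-\frac\nu2\|\nabla w\|^2$.

This includes $\mu I_H$ for every $\mu\ge0$ and every orthogonal projection $I_H$ of $L^2(\Omega_0)^2$, even the identity. It also includes $\mu I_H$ for any bounded operator $I_H$ on $L^2(\Omega_0)^2$ with
$$\|w-I_Hw\|_{L^2(\Omega_0)}\le C_1H\|\nabla w\|\quad(w\in H^1_0)\tag{2.1}$$
and $\mu C_1^2H^2\le2\nu$, because $\langle I_Hw,w\rangle\ge-\frac14\|w-I_Hw\|^2_{L^2(\Omega_0)}$.

**Theorem 2.2** ([FP, Theorem 4.1]). *Let $\Omega\setminus\Omega_0$ lie within distance $d$ of $\partial\Omega$. Let $K=\mu I_H$, with $I_H$ an orthogonal projection satisfying (2.1). If $\mu\ge4G^2\nu\lambda_1$, $4C_1^2\mu H^2\le\nu$ and $d\le C_1H/C_p$, then $\|u-v\|\to0$.*

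The statement in [FP] uses $\delta=\sup_{\Omega}\operatorname{dist}(\cdot,\Omega_0)$ in place of $d$. Its proof applies Hardy's inequality on $\Omega\setminus\Omega_0$ and gives the form above. Our example controls both quantities.

For a steady solution $u$, call $\lambda$ an *error eigenvalue* if some nonzero $w\in\mathbf V$ satisfies
$$\lambda\langle w,z\rangle+\nu\langle\nabla w,\nabla z\rangle+\langle B_uw+Kw,z\rangle=0\quad\text{for all }z\in\mathbf V.$$

**Proposition 2.3.** *Let $u$ be smooth and steady, and let $K$ be a local feedback. If there is an error eigenvalue with $\operatorname{Re}\lambda>0$, then there is $r>0$ such that $\limsup_{t\to\infty}\|v(t)-u\|\ge r$ for all $v(0)$ in a dense $G_\delta$ subset of $\mathbf H$.*

*Proof.* Since $K$ is bounded, the standard two-dimensional theory [Te] applies. The time-one map $S$ for $v-u$ is $C^1$ on $\mathbf H$, and $DS(0)$ is compact with spectral radius above one. Choose $\rho>1$, $\varepsilon>0$, a spectral splitting $\mathbf H=\mathbf H_+\oplus\mathbf H_-$ with $\mathbf H_+\ne0$, and an equivalent norm $\max(|z_+|,|z_-|)$ such that $DS(0)$ expands $\mathbf H_+$ by at least $\rho+\varepsilon$ and has norm at most $\rho-\varepsilon$ on $\mathbf H_-$.

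Take a closed ball about $0$ on which $|DS-DS(0)|\le\varepsilon$. If two of its points have difference $z$ with $|z_+|\ge|z_-|$, their images have difference $z'$ with $|z'_+|\ge\rho|z_+|\ge|z'_-|$. Let $\mathcal W$ be the closed set of points whose forward orbits stay in the ball. Differences of points of $\mathcal W$ must then lie in the proper closed cone $\{|z_+|\le|z_-|\}$.

If $S^{-i}\mathcal W$ had an interior point, it would have one, $e_0$, in $\mathbf V$. The range of $DS^i(e_0)$ would then lie in the cone. But this range is dense. Indeed, the corresponding solution $v$ belongs to $L^2(0,i;H^2)$, and
$$\|(B_v+K)^*z\|\le C(\|v\|_\infty+\|K\|)\|\nabla z\|,$$
so the adjoint equation has backward uniqueness [Te, Chapter III, §6]. By Baire's theorem, the complement of $\bigcup_iS^{-i}\mathcal W$ is a dense $G_\delta$. Orbits starting there lie outside the ball at infinitely many times. ∎

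We use the regularized determinant $\det_3(I+Z)$ on the Schatten class $\mathfrak S_3$ [Si, Chapter 9]. It is holomorphic in $Z$ and vanishes exactly when $I+Z$ has a kernel. Moreover,
$$|{\det}_3(I+Z)|\le e^{C\|Z\|_3^3},\qquad \log{\det}_3(I+Z)=\sum_{l\ge3}\frac{(-1)^{l-1}}l\operatorname{tr}Z^l\quad(\|Z\|<1).\tag{2.2}$$

### The Orr–Sommerfeld operator

From now on $\nu=1$, until the final rescaling. Let $\Sigma=\mathbb R\times(-1,1)$, $U(y)=Q(1-y^2)$ and $\Delta_k=\partial_y^2-k^2$. Define
$$\mathcal O(k,\lambda)=\Delta_k^2-(\lambda+ikU)\Delta_k+ikU'':H_0^2(-1,1)\to H^{-2}(-1,1).$$
This is a holomorphic Fredholm family of index zero. It fails to be invertible exactly on the zero set of an entire function $E(k,\lambda)$, the shooting determinant of the boundary value problem.

**Theorem 2.4** (from [GGN, Theorem 1.1]). *There are $Q>0$, $k_*>0$ and $\lambda_*$ with $\operatorname{Re}\lambda_*>0$ and $E(k_*,\lambda_*)=0$.*

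We fix this $Q$.

**Lemma 2.5.** *Let $k$ be real. Then $E(k,\lambda)\neq0$ in each of the following cases:*

- *(a) $k^2+\operatorname{Re}\lambda>Q$;*
- *(b) $\operatorname{Re}\lambda\ge0$ and $k\operatorname{Im}\lambda\ge0$.*

The case $\lambda=0$ is known; see Galdi, Gazzola, Korobkov, Ren and Sperone [GGKRS], who extend work of Rabier. The substitution in the proof is the classical one behind Howard's semicircle theorem.

*Proof.* Write $|\nabla_k\psi|^2=|\psi'|^2+k^2|\psi|^2$. Integration by parts gives
$$\operatorname{Re}\langle\mathcal O\psi,\bar\psi\rangle\ge\|\Delta_k\psi\|^2+(\operatorname{Re}\lambda-Q)\|\nabla_k\psi\|^2,\tag{2.3}$$
where $Q$ may be omitted if $k=0$. Since $\|\Delta_k\psi\|\ge|k|\|\nabla_k\psi\|$, this proves (a), and also (b) for $k=0$.

By conjugation it remains to treat $k>0$. Suppose $\mathcal O\psi=0$, and put $W=\lambda+ikU$ and $\psi=Wq$. Then $\operatorname{Im}W>0$ on $(-1,1)$, the function $q$ is smooth on $[-1,1]$, and $q=Wq'=0$ at $\pm1$. The equation becomes $\Delta_k^2\psi=(W^2q')'-k^2W^2q$. Testing with $\bar q$ gives
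$$\int(W\Delta_kq+2ikU'q'+ikU''q)\Delta_k\bar q-2ik\big[U'|q'|^2\big]_{-1}^1+\int W^2|\nabla_kq|^2=0.$$
Since $U''=-2Q$, the imaginary part is
$$\int\operatorname{Im}W\big(|\Delta_kq|^2+2\operatorname{Re}\lambda\,|\nabla_kq|^2\big)+4kQ\|q'\|^2+2kQ\big(|q'(1)|^2+|q'(-1)|^2\big)=0.$$
Hence $q=0$. ∎

In particular $\operatorname{Im}\lambda_*<0$, and therefore $E(-k_*,\lambda_*)\ne0$.

## 3. Domain Construction and the Reference Flow

We first build an unforced flow in a widening nozzle. Fix a smooth nondecreasing function $h_*$, equal to $1$ for $s\le0$ and to $\sqrt s$ for $s\ge2$. Put $h_\epsilon(x)=h_*(\epsilon x)$ and $\Psi(y)=Q(y-y^3/3)$.

**Lemma 3.1.** *For small $\epsilon$, the equation*
$$\Delta^2\psi-\nabla^\perp\psi\cdot\nabla\Delta\psi=0\tag{3.1}$$
*has smooth solutions $\psi^\pm=\pm\Psi(y/h_\epsilon)+\varphi^\pm$ on $\{|y|\le h_\epsilon(x)\}$ such that $\varphi^\pm$ and $\nabla\varphi^\pm$ vanish on the walls and*
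$$|\nabla^j\varphi^\pm|\le Ch_\epsilon^{-j}\min(1,e^{cx}),\qquad0\le j\le4.$$

*Proof.* The operator $\Delta^2\mp U\partial_x\Delta\pm U''\partial_x$ on $\Sigma$ has symbol $\mathcal O(\pm k,0)$. It is an isomorphism $H_0^2\to H^{-2}$, by Lemma 2.5(b) for bounded $k$ and by (2.3) for $k^2\ge2Q$. By elliptic regularity it is also an isomorphism $H^6\cap H_0^2\to H^2$. Conjugation by the weight $\omega=1+e^{-cx}$ changes it by $O(c)$. So, for small $c>0$, it remains an isomorphism between the corresponding spaces normed by $\|\omega\,\cdot\|_{H^j}$.

Map the nozzle onto $\Sigma$ by $\xi=\int_0^xh_\epsilon^{-1}$ and $Y=y/h_\epsilon$, and put $g(\xi)=h_\epsilon'(x)$. Then
$$h_\epsilon\partial_x=\partial_\xi-gY\partial_Y,\qquad h_\epsilon\partial_y=\partial_Y,\qquad\partial_\xi h_\epsilon=gh_\epsilon.$$
After multiplication by $h_\epsilon^4$, equation (3.1) becomes the same equation in $(\xi,Y)$ with additional terms. These are linear of order at most four or quadratic of order at most three. Their coefficients are polynomials in $Y,g,g',g'',g'''$ that vanish when $g\equiv0$.

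Since $H^2(\Sigma)$ is an algebra and $\omega\geq1$, the left side is a smooth map of $(g,\varphi)$ from weighted $H^5(\mathbb R)\times(H^6\cap H_0^2)$ to weighted $H^2$. It vanishes at $(0,0)$, where its $\varphi$-derivative is the isomorphism above.

Finally, $g(\xi)=\epsilon g_1(\epsilon\xi)$ for a fixed smooth $g_1$, which vanishes for $s\le0$ and equals $1/(s+\mathrm{const})$ for large $s$. Thus $\|\omega g\|_{H^5}\le C\sqrt\epsilon$, and the implicit function theorem gives $\varphi^\pm$. The bounds follow from $H^6\subset C^4$, and smoothness follows from elliptic regularity. ∎

Fix such an $\epsilon$, small enough that $h_\epsilon'\le1$.

### From two nozzles to a closed channel

Let $A\ge1$ be a constant to be chosen, and let $L$ be large in terms of $A$. Set
$$N=(A\log L)^2,\qquad M=NL^3,\qquad X=2N+L^2/\epsilon.$$
The throat will have length of order $N$. The loop will have length $M$ and width of order $L$. Until $A$ is fixed, the constants $C,c$ are independent of $A$, $L$, $\Omega_0$ and $K$.

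Define $h(x)=h_\epsilon(|x|-2N)$ for $|x|\le X+L$, so that $h(X)=L$. Cut $h'$ off smoothly at scale $L$, making $h$ constant for $|x|\ge X+2L$. Then $h$ is an even function on $\mathbb R/M\mathbb Z$ with $1\le h\le2L$.

Fix a smooth simple closed curve of length one that contains $[-\frac1{10},\frac1{10}]\times\{0\}$, and dilate it by $M$. Near the dilated curve, let $x$ denote arclength and $y$ signed normal distance. These coordinates are Cartesian for $|x|\le M/10$. Elsewhere the curvature is $O(1/M)$, so the metric is Euclidean up to a factor $1+O(L/M)$ on $|y|\le2L$. Define
$$\Omega=\{|y|<h(x)\}.$$

**Proposition 3.2.** *The domain $\Omega$ is smooth and doubly connected, and*
$$cL^{-2}\le\lambda_1\le CL^{-2},\qquad C_p\le8,\qquad|\Omega|\le L^5,$$
$$\tfrac12(h-|y|)\le\operatorname{dist}(\cdot,\partial\Omega)\le h-|y|.\tag{3.2}$$
*There is a smooth steady solution $(u_L,f_L)$ of (1.1) such that $u_L=(U(y),0)$ for $|x|\le N$, and*
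$$\|u_L\|_{W^{1,\infty}}\le C,\qquad\|f_L\|\le C\sqrt N/L.$$

*Proof.* The function $h-|y|$ vanishes on $\partial\Omega$ and has gradient at most $2$. This gives the lower bound in (3.2), and the upper bound is immediate. The one-dimensional Hardy and Poincaré inequalities in $y$ give $C_p\le8$ and the lower bound on $\lambda_1$. The upper bound on $\lambda_1$ holds because $\Omega$ contains a disc of radius $L$. Also $|\Omega|\le CML\le L^5$.

Let $\eta$ equal $1$ on $[N+1,X]$ and vanish outside $[N,X+L]$, with transitions at scales $1$ and $L$ respectively. Put $u_L=\nabla^\perp\psi_L$, where
$$\psi_L=\Psi(y/h)\pm\eta(|x|)\varphi^\pm(|x|-2N,y)\qquad(0\le\pm x\le M/2).$$
Then $u_L$ vanishes on $\partial\Omega$, and $|\nabla^j\psi_L|\le Ch^{-j}$ for $j\le4$. Hence $\mathcal F=-\Delta u_L+u_L\cdot\nabla u_L$ satisfies $|\mathcal F|+h|\nabla\mathcal F|\le Ch^{-3}$.

The curl of $\mathcal F$ is the left side of (3.1), an equation invariant under $\psi(x,y)\mapsto-\psi(-x,y)$. So $\operatorname{curl}\mathcal F$ vanishes on $|x|\le X$, except on $N\le|x|\le N+1$, where it is $O(e^{-cN})$.

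We now absorb most of $\mathcal F$ into the pressure. Let $\widetilde{\mathcal F}$ be $\mathcal F$ multiplied by a cutoff in $x$ at scale $L$, equal to $1$ for $|x|\le X$ and to $0$ for $|x|\ge X+L$. In the straight part set
$$p=-\int_0^x\widetilde{\mathcal F}_1(s,0)\,ds-\int_0^y\widetilde{\mathcal F}_2(x,s)\,ds.$$
Then
$$\widetilde{\mathcal F}+\nabla p=\Big(-\int_0^y\operatorname{curl}\widetilde{\mathcal F}(x,s)\,ds,\ 0\Big)=O(L^{-3}).$$
For $\pm x\ge X+L$, the function $p$ equals constants $p_\pm$ with $|p_\pm|\le C\int h^{-3}dx\le CN$. Join these constants along the rest of the loop by a smooth function of $x$ with slope $O(N/M)=O(L^{-3})$. Since also $\mathcal F-\widetilde{\mathcal F}=O(L^{-3})$, the force $f_L=\mathcal F+\nabla p$ is $O(L^{-3})$ everywhere. Therefore $\|f_L\|\le CL^{-3}\sqrt{ML}=C\sqrt N/L$. ∎

## 4. The Response of the Throat

Let $K$ be any local feedback on any open set $\Omega_0\subset\{\operatorname{dist}(\cdot,\partial\Omega)>1\}$. Write $\Sigma_t=\Sigma\cap\{|x|<t\}$. The throat $\Sigma_N$ is contained in $\Omega\setminus\Omega_0$.

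Fix a constant $\Lambda_0\ge1+\|\nabla u_L\|_\infty$, independent of $A$ and $L$. For a number $\Lambda\ge\Lambda_0$ to be chosen in Proposition 4.3, put
$$\mathbb D=\{|\lambda-\Lambda|\le1/8\},\qquad\Pi=\{\operatorname{Re}\lambda>0\}.$$
For $\lambda\in\mathbb D$, define on $\mathbf V$ the form
$$\mathfrak a(w,z)=\lambda\langle w,z\rangle+\langle\nabla w,\nabla z\rangle+\langle B_{u_L}w+Kw,z\rangle.$$
Let $\mathfrak a_0$ be the analogous form on $\Sigma$, with base flow $(U,0)$ and $K=0$. Both forms satisfy
$$\operatorname{Re}\mathfrak a(w,\bar w)\ge\tfrac12\|w\|_{\mathbf V}^2.\tag{4.1}$$
Their solution operators $R=R(\lambda)$ and $R_0=R_0(\lambda)$ thus have norm at most $2$ from $\mathbf V'$ to $\mathbf V$. The two forms agree when either argument is supported in the throat.

### 4.1. The flux mode

The *flux* of $w$ is $\int_{-1}^1w_1\,dy$. It vanishes for every $w\in\mathbf V(\Sigma)$.

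Call an $H^1$ field $w$ *free* on $\Sigma_{t'}$ if it is divergence free, vanishes at $y=\pm1$, has zero flux, and satisfies $\mathfrak a_0(w,z)=0$ for all $z\in\mathbf V(\Sigma)$ supported in $\overline{\Sigma_{t'}}$. We use the same word for the transposed equation $\mathfrak a_0(z,w)=0$. Free fields obey a standard Saint-Venant estimate.

**Lemma 4.1.** *If $w$ is free on $\Sigma_{t'}$ and $t<t'$, then $\|w\|_{H^1(\Sigma_t)}\le Ce^{-c(t'-t)}\|w\|_{H^1(\Sigma_{t'})}$.*

*Proof.* Write $w=\nabla^\perp\psi$, with $\psi$ vanishing on both walls. For $t+1\le t'$, let $w_t=\nabla^\perp(\eta_t\psi)$, where the cutoff $\eta_t(x)$ equals $1$ on $\Sigma_t$ and $0$ outside $\Sigma_{t+1}$. By (4.1) and Poincaré's inequality in $y$,
$$\tfrac12\|w\|^2_{H^1(\Sigma_t)}\le|\mathfrak a_0(w_t-w,\bar w_t)|\le C\|w\|_{H^1(\Sigma_{t+1}\setminus\Sigma_t)}^2.$$
So the norm grows by a fixed factor with each unit step in $t$. The transposed case is identical. ∎

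For $\lambda\in\Pi$, let $\phi$ be the multiple of $1-\cosh(\sqrt\lambda\,y)/\cosh\sqrt\lambda$ with $\int\phi=1$. This normalization is possible because $\lambda\phi-\phi''$ is constant, so that $\int\phi=0$ would give $\lambda\|\phi\|^2+\|\phi'\|^2=0$. The function $\phi$ is holomorphic in $\lambda$, and $\phi'(-1)\neq0$.

The field $\Phi=(\phi,0)$ has unit flux. For compactly supported $z\in\mathbf V(\Sigma)$,
$$\mathfrak a_0(\Phi,z)=\mathfrak a_0(z,\Phi)=0,$$
since $\int z_1\,dy=0$ and $\int z_2\,dx=0$.

**Proposition 4.2.** *For $\lambda\in\mathbb D$ there is a number $a=a(\lambda)$ with $c/M\le|a|\le C$ such that, for every $g\in L^2$ supported in $\Sigma_{N/2}$,*
$$\big\|Rg-R_0g-a\langle g,\Phi\rangle\Phi\big\|_{H^1(\Sigma_{N/2})}\le Ce^{-cN}\|g\|.$$

*Proof.* Let $\theta=(1,0)$ on $(0,1)\times(-1,1)$ and $\theta=0$ elsewhere. Then $\langle w,\theta\rangle$ is the flux of $w\in\mathbf V$ through the throat. Let $z\in\mathbf V$ solve $\mathfrak a(w,z)=\langle w,\theta\rangle$ for all $w\in\mathbf V$, and set $a=\langle z,\theta\rangle$. By (4.1),
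$$\|z\|_{\mathbf V}+|a|\le C,\qquad \operatorname{Re}a\ge\tfrac12\|z\|_{\mathbf V}^2.$$

The field $z-a\Phi$ is free on $\Sigma_N$, with $H^1$ norm $O(\sqrt N)$. By Lemma 4.1 its norm on $\Sigma_{N/2}$ is $O(e^{-cN})$. Hence the flux of $Rg$ is
$$\langle Rg,\theta\rangle=\mathfrak a(Rg,z)=\langle g,z\rangle=a\langle g,\Phi\rangle+O(e^{-cN})\|g\|.$$
Applying Lemma 4.1 to the free field $Rg-R_0g-\langle Rg,\theta\rangle\Phi$ proves the estimate.

For the lower bound we use the unobserved layer. Put $\zeta=\nabla^\perp[\eta_0(h(x)-y)]$, where $\eta_0=1$ near $0$ and $\eta_0=0$ on $[\frac12,\infty)$. This field circulates along one wall. It belongs to $\mathbf V$, has unit flux, vanishes on $\Omega_0$, and satisfies $\|\zeta\|_{\mathbf V}^2\le CM$. The feedback drops out of $\mathfrak a(\zeta,z)$, so
$$1=\mathfrak a(\zeta,z)\le C\sqrt M\|z\|_{\mathbf V}.$$
Thus $\operatorname{Re}a\ge c/M$, however large $K$ is. ∎

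### 4.2. Ripples

A *ripple* is a real field $b=\nabla^\perp\Theta$ on $\Sigma$ with
$$\Theta=2\operatorname{Re}\big(\chi(x)\beta(y)\big),\qquad\beta\in C_c^\infty((-1,1);\mathbb C),\qquad\hat\chi\in C_c^\infty((0,\infty);\mathbb R).$$
Here $\hat\chi$ is the unitary Fourier transform. The *response* of $b$ is
$$m_b(\lambda)=\langle B_bR_0B_b\Phi,\Phi\rangle,\qquad\lambda\in\mathbb D.$$

**Proposition 4.3.** *There are $\Lambda\ge\Lambda_0$, a compact set $\mathcal K\subset\Pi$, an exponent $\alpha\in(0,1)$, and ripples $b_0,b_1$ with responses $m_0,m_1$, such that:*

1. *The stream functions of $b_0,b_1$ and all their derivatives are $O(e^{-c\sqrt{|x|}})$.*
2. *$m_0(\Lambda)\ne0$.*
3. *If $F_0,F_1$ are holomorphic on $\Pi$, bounded by $1$ on $\mathcal K$, and $|m_1F_0-m_0F_1|\le\varepsilon\le1$ on $\mathbb D$, then $|F_0(\Lambda)|\le C\varepsilon^\alpha$.*

*These objects do not depend on $A$, $L$ or $K$.*

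*Proof.* **Step 1: a formula for the response.** Integration by parts and differentiation give
$$\operatorname{curl}B_b\Phi=-\partial_x(\phi\Delta\Theta-\phi''\Theta),\qquad
\langle B_b\nabla^\perp\psi,\Phi\rangle=-\int\psi\,\partial_x(2\phi'\Theta_y+\phi''\Theta).$$
Also $R_0g=\nabla^\perp\psi$ with $\hat\psi=\mathcal O^{-1}\widehat{\operatorname{curl}g}$. Put $P_1\beta=\phi\Delta_k\beta-\phi''\beta$ and $P_2\beta=2\phi'\beta'+\phi''\beta$. Parseval's identity yields
$$m_b(\lambda)=\int_0^\infty\hat\chi(k)^2\,\rho(k,\lambda)\,dk,\tag{4.2}$$
$$\rho(k,\lambda)=k^2\langle\mathcal O(k,\lambda)^{-1}P_1\beta,P_2\bar\beta\rangle+k^2\langle\mathcal O(-k,\lambda)^{-1}P_1\bar\beta,P_2\beta\rangle.$$
The function $\rho$ is holomorphic on the connected subset of $\mathbb C\times\Pi$ where $E(k,\lambda)E(-k,\lambda)\ne0$.

**Step 2: the choice of $\beta$.** By Lemma 2.5(a), $E(k_*,\cdot)\not\equiv0$. By Weierstrass preparation, we may move $k_*$ slightly along the real axis, and $\lambda_*$ with it, so that the zero set of $E$ near $(k_*,\lambda_*)$ is a holomorphic graph $\lambda=\gamma(k)$. The function $\gamma$ is not constant, since $E(\cdot,\lambda_*)\not\equiv0$ by Lemma 2.5(a). After one more move, $\gamma'(k_*)\neq0$.

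As $E(-k_*,\lambda_*)\ne0$, there are discs $D_1\ni k_*$ and $D_2\ni\lambda_*$, with $D_2\subset\Pi$, such that $\gamma:D_1\to D_2$ is injective and its graph is the zero set of $E(k,\lambda)E(-k,\lambda)$ in $D_1\times D_2$.

The inverse $\mathcal O(k,\lambda_*)^{-1}$ is meromorphic in $k$ with a pole at $k_*$. Its leading Laurent coefficient $T\ne0$ satisfies $\mathcal OT=T\mathcal O=0$ at $k_*$. Hence
$$Tg=\sum_i\langle g,\xi_i\rangle\psi_i,$$
with linearly independent $\psi_i\in\ker\mathcal O$ and linearly independent $\xi_i\in\ker\mathcal O^{\top}\subset H_0^2$. All these functions are analytic on $[-1,1]$ and vanish at $-1$.

The transposes $P_1^\top=\phi\Delta_k+2\phi'\partial_y$ and $P_2^\top=-P_2$ are injective on such functions. Indeed, they send a leading term $(y+1)^l$, $l\geq1$, to
$$l(l+1)\phi'(-1)(y+1)^{l-1}\qquad\text{and}\qquad-2l\phi'(-1)(y+1)^{l-1},$$
respectively. The sesquilinear form $\sum_i\langle\beta_1,P_1^\top\xi_i\rangle\langle\bar\beta_2,P_2^\top\psi_i\rangle$ is therefore nonzero on $C_c^\infty$. By polarization, some $\beta$ has $\langle TP_1\beta,P_2\bar\beta\rangle\ne0$. Fix this $\beta$ for both ripples. The second term of $\rho$ is regular at $(k_*,\lambda_*)$, so $\rho(\cdot,\lambda_*)$ has a pole at $k_*$.

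**Step 3: a single-valued response.** We use bumps
$$\hat\chi(k)=\exp\Big(\tau k-\frac1{\ell^2-(k-k_0)^2}\Big)\mathbf 1_{|k-k_0|<\ell},\qquad\tau\in\mathbb R.$$
They are of Gevrey class $2$, which gives (1). Since $\rho\not\equiv0$, there are real numbers $k_0>\sqrt Q$ and $\Lambda\ge\Lambda_0$ with $\rho(k_0,\Lambda)\ne0$. Define $b_0$ by a sufficiently narrow bump at this $k_0$, with $\tau=0$. Then $m_0(\Lambda)\ne0$, and $m_0$ is holomorphic on all of $\Pi$ by Lemma 2.5(a).

**Step 4: a multivalued response.** Fix $t_0>0$ with $k_*\pm it_0\in D_1$. Join $\Lambda$ to $\gamma(k_*\pm it_0)$ by paths in $\Pi$ that avoid the discrete zero sets of $E(k_*,\cdot)$ and $E(-k_*,\cdot)$. Continue them to $\lambda_*$ along $\gamma(k_*\pm it)$, $t_0\ge t\ge0$. Call the resulting paths $\Gamma^\pm$.

Define $b_1$ by a bump centred at $k_*$. If $\ell$ is small, (4.2) continues $m_1$ analytically along both paths, except at their common endpoint. On the last part of $\Gamma^\pm$, the only possible pole of $\rho(\cdot,\lambda)$ in $D_1$ is $k_*\pm it$. We may therefore indent the integration contour by a semicircle of radius $\ell/2$ about $k_*$ on the opposite side. This continues $m_1$ through the endpoint and gives two germs $m_1^\pm$ at $\lambda_*$, with
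$$m_1^+(\lambda_*)-m_1^-(\lambda_*)=2\pi i\operatorname*{Res}_{k=k_*}\hat\chi(k)^2\rho(k,\lambda_*).$$
By Step 2, this residue is $e^{2\tau k_*}$ times a nonzero polynomial in $\tau$. Choose $\tau$ so that it does not vanish.

**Step 5: propagation of smallness.** Cover $\Gamma^\pm$ by finite chains of discs on which the continuations of $m_1$ are bounded. Let $\mathcal K$ contain these discs and $\mathbb D$. Applying Hadamard's three-circles theorem along each chain gives
$$|m_1^\pm F_0-m_0F_1|\le C\varepsilon^{\alpha'}$$
on a fixed small disc about $\lambda_*$, for some $\alpha'>0$. The functions $m_0,F_0,F_1$ are single-valued, and $|m_1^+-m_1^-|\ge c$ on that disc. Subtracting gives $|F_0|\le C\varepsilon^{\alpha'}$ there. Propagating this bound back to $\Lambda$ proves (3). ∎

## 5. Rigorous Analysis; Loss of Synchronization

**Theorem 5.1.** *There are absolute constants $C$, $G_0$ and $n_0$ with the following property. For every $\nu>0$ and $G\ge G_0$ there exist*

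- *a smooth, bounded, doubly connected domain $\Omega$ with $\lambda_1=1$ and $C_p\le8$,*
- *a thickness $0<d\le CG^{-1}\log G$, and*
- *a list of at most $n_0$ smooth steady solutions $(u,f)$ of (1.1), each of Grashof number at most $G$,*

*such that the following hold.*

*(a) Let $K$ be any local feedback on any open set $\Omega_0\subset\{\operatorname{dist}(\cdot,\partial\Omega)>d\}$. Then, for some $(u,f)$ in the list and some $r>0$, the solutions of (1.2) satisfy*
$$\limsup_{t\to\infty}\|v(t)-u\|\ge r$$
*for all $v(0)$ in a dense $G_\delta$ subset of $\mathbf H$.*

*(b) One such $\Omega_0$ is connected, contains $\{\operatorname{dist}(\cdot,\partial\Omega)>2d\}$, and has*
$$\delta=\sup_\Omega\operatorname{dist}(\cdot,\Omega_0)\le CG^{-1}(\log G)^3.$$

**Remark 5.2.** Theorem 2.2 selects one feedback that works for all forces of Grashof number at most $G$. Part (a) says that no such selection is possible, even when the force is known to belong to a fixed finite list and the velocity is measured at every point of $\Omega_0$.

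*Proof.* We work with $\nu=1$, $d=1$ and the domain of Section 3, and rescale at the end. Fix an integer $n\ge17/\alpha$, where $\alpha$ comes from Proposition 4.3. Constants $C_n$ may also depend on $n$.

**Step 1: the list.** Multiply the stream functions of $b_0,b_1$ by a cutoff in $x$ at scale $N$, equal to $1$ for $|x|\le N/16$ and to $0$ for $|x|\ge N/8$. Let $b^-$ be the truncated $b_0$, translated to be centred at $x=-N/4$. For $j=0,1$, let $b_j^+$ be the truncated $b_j$, centred at $x=N/4$. The list consists of the flows
$$u_L+b,\qquad b=sb^-+tb_j^+,\qquad j\in\{0,1\},\qquad s,t\in\{0,1/L,\dots,n/L\}.$$
Their forces are $f=f_L-\Delta b+B_{u_L}b+b\cdot\nabla b$, so
$$\|f\|\le C_n\sqrt N/L.\tag{5.1}$$

Suppose that, for some local feedback $K$, no flow in the list has an error eigenvalue in $\Pi$. We shall reach a contradiction for large $L$, uniformly in $K$.

**Step 2: determinants.** Fix $j$ and write $B_-=B_{b^-}$ and $B_+=B_{b_j^+}$. On $\mathbf V$ put
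$$Z=R(\Lambda)(\lambda-\Lambda+sB_-+tB_+),\qquad \mathcal D_j(\lambda,s,t)={\det}_3(I+Z).$$
The natural map $L^2\to\mathbf V'$ has singular values $(1+\lambda_i)^{-1/2}$, where the $\lambda_i$ are the Stokes eigenvalues. The Li–Yau inequality [LY] and the min–max principle give $\lambda_i\ge\pi i/|\Omega|$. So the cubes of these singular values sum to at most $|\Omega|\le L^5$. Since $B_\pm:\mathbf V\to L^2$ are uniformly bounded,
$$\|Z\|_3^3\le CL^5\quad\text{for $(\lambda,s,t)$ in any fixed bounded set.}$$

For real $s,t$, the zeros of $\mathcal D_j(\cdot,s,t)$ are the error eigenvalues of $u_L+sb^-+tb^+_j$. There is a fixed $r_0>0$ such that $\|Z\|\le\frac12$ for $\lambda\in\mathbb D$ and complex $|s|,|t|\le r_0$. There the series (2.2) defines $\log\mathcal D_j$, and $|\log\mathcal D_j|\le CL^5$.

For the values of $s,t$ in the list, our assumption extends this logarithm holomorphically to $\Pi$. By (2.2), its real part is at most $CL^5$ on each fixed compact set. Apply the Borel–Carathéodory inequality on a closed disc in $\Pi$ whose interior contains $\mathcal K\cup\mathbb D$. This gives
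$$|\log\mathcal D_j(\lambda,s,t)|\le CL^5\qquad(\lambda\in\mathcal K).$$

**Step 3: finite differences.** Choose $c_0,\dots,c_n$ so that, for $0\le l\le n$, the sum $\sum_ic_i\,i^l$ equals $1$ if $l=2$ and $0$ otherwise. Define holomorphic functions on $\Pi$ by
$$F_j(\lambda)=-L^4\sum_{i,i'=0}^nc_ic_{i'}\log\mathcal D_j(\lambda,i/L,i'/L).$$
Step 2 gives
$$|F_j|\le C_nL^9\quad\text{on }\mathcal K.\tag{5.2}$$

On $\mathbb D$, the coefficient of $s^lt^{l'}$ in $\log\mathcal D_j$ is $O(L^5r_0^{-l-l'})$ by Cauchy's estimate. Apart from $(l,l')=(2,2)$, only terms with $l+l'\ge n+3$ survive in $F_j$. Thus $-F_j$ equals the coefficient of $s^2t^2$, up to an error $C_nL^{6-n}$.

Put $Y_\pm=R(\lambda)B_\pm$. Then $I+Z=(I+Z|_{s=t=0})(I+sY_-+tY_+)$. The part of $\log\mathcal D_j$ of degree four in $(s,t)$ is therefore $-\frac14\operatorname{tr}(sY_-+tY_+)^4$. For finite-rank operators this holds because $\log\det_3-\log\det$ has degree at most two in $Z$, and the general case follows by approximation in $\mathfrak S_3$. Consequently, on $\mathbb D$,
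$$F_j=\operatorname{tr}(Y_-^2Y_+^2)+\tfrac12\operatorname{tr}\big((Y_-Y_+)^2\big)+O(C_nL^{6-n}).\tag{5.3}$$

**Step 4: the ripples interact only through the flux.** Let $\mathbf 1_\pm$ be the indicator of the box $\Sigma\cap\{|x\mp N/4|\le N/8\}$, so that $B_\pm=\mathbf 1_\pm B_\pm$. For signs $\sigma,\sigma'$, put $T_{\sigma\sigma'}=B_\sigma R\mathbf 1_{\sigma'}$ on $L^2$. These operators satisfy $\|T_{\sigma\sigma'}\|\le C$ and $\|T_{\sigma\sigma'}\|_3^3\le CL^5$. By cyclicity, the two traces in (5.3) are
$$\operatorname{tr}(T_{--}T_{-+}T_{++}T_{+-})\qquad\text{and}\qquad\operatorname{tr}\big((T_{-+}T_{+-})^2\big).$$

The boxes are $N/4$ apart. By a translate of Lemma 4.1, the $H^1$ norm of $R_0\mathbf 1_\mp g$ on the other box is $O(e^{-cN})\|g\|$. Proposition 4.2 then gives
$$T_{\pm\mp}g=a\langle\mathbf 1_\mp g,\Phi\rangle B_\pm\Phi+O(e^{-cN})\|g\|.$$

Replace the off-diagonal factors by these rank-one operators, one at a time. Bound the error factor in operator norm and the other three factors in $\mathfrak S_3$. The rank-one operators have norm $O(\sqrt N)$, so the total error is $O(L^5e^{-cN})$. The two traces become
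$$a^2\langle B_-RB_-\Phi,\Phi\rangle\langle B_+RB_+\Phi,\Phi\rangle\qquad\text{and}\qquad a^4\langle B_-\Phi,\Phi\rangle^2\langle B_+\Phi,\Phi\rangle^2.$$

For $b=\nabla^\perp\Theta$ with $\Theta$ compactly supported, $\langle B_b\Phi,\Phi\rangle=\int\phi\phi'\Theta_x=0$. So the second expression vanishes. For the same reason, Proposition 4.2 lets us replace $R$ by $R_0$ in the first, with error $O(e^{-cN})$.

Finally, $\|B_b\Phi\|\le C\|b\|_{H^1}$ and $|\langle B_bw,\Phi\rangle|\le C\|b\|\|w\|$. By translation invariance and Proposition 4.3(1), removing the cutoffs costs $O(e^{-c\sqrt N})$. Hence
$$F_j=a^2m_0m_j+O(L^5e^{-c\sqrt N})+O(C_nL^{6-n})\quad\text{on }\mathbb D.$$
Here $e^{-c\sqrt N}=L^{-cA}$, with $c$ independent of $A$. Fix $A\ge\max(1,n/c)$. Then
$$|F_j-a^2m_0m_j|\le C_nL^{6-n}\quad\text{on }\mathbb D.\tag{5.4}$$

**Step 5: the contradiction.** The unknown factor $a$ is the same for $j=0$ and $j=1$. So (5.4) gives $|m_1F_0-m_0F_1|\le C_nL^{6-n}$ on $\mathbb D$. Divide by the bound (5.2) and apply Proposition 4.3(3):
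$$|F_0(\Lambda)|\le C_nL^{9-\alpha n}\le C_nL^{-8}.$$
On the other hand, $m_0(\Lambda)\ne0$ and $|a|\ge c/M$. Thus (5.4) also gives
$$|F_0(\Lambda)|\ge cN^{-2}L^{-6}-C_nL^{-11}.$$
Since $N=(A\log L)^2$, these bounds are incompatible once $L$ exceeds an absolute constant. Some flow in the list therefore has an error eigenvalue in $\Pi$, and Proposition 2.3 proves (a).

**Step 6: the observation region and the scaling.** Take $\Omega_0=\{|y|<h(x)-2\}$. It is connected because $\{h>2\}$ is an arc of $\mathbb R/M\mathbb Z$. By (3.2), it lies in $\{\operatorname{dist}(\cdot,\partial\Omega)>1\}$ and contains $\{\operatorname{dist}(\cdot,\partial\Omega)>2\}$. Every point of $\Omega$ is within distance $CN$ of it.

By (5.1) and Proposition 3.2, the Grashof numbers in the list are at most $C_*L\log L$, for an absolute constant $C_*\ge1$. Given $G$, choose $L$ so that $C_*L\log L=G$. Then
$$d\sqrt{\lambda_1}\le\frac CL\le C\,\frac{\log G}G,\qquad\delta\sqrt{\lambda_1}\le\frac{CN}L\le C\,\frac{(\log G)^3}G.$$
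These two products, the Grashof number, $C_p$ and Definition 2.1 are all invariant under changes of the units of length and time. Choose units in which $\lambda_1=1$ and the viscosity is $\nu$. ∎

To state the two-sided result, consider all smooth bounded planar domains with $\lambda_1=1$ and $C_p\le8$. Call a thickness $d$ *safe for $G$* if each such domain admits a local feedback on $\{\operatorname{dist}(\cdot,\partial\Omega)>d\}$ that recovers every solution of Grashof number at most $G$, from every initial guess. Let $d_*(G)$ be the supremum of the safe thicknesses.

**Corollary 5.3.** *For $G\ge G_0$,*
$$\frac1{32\,G}\le d_*(G)\le C\,\frac{\log G}G.$$
*In particular, for forces with $\|f\|\le1$ and small $\nu$, the threshold over this class of domains lies between $\nu^2/32$ and $C\nu^2\log(1/\nu)$.*

*Proof.* For the lower bound, apply Theorem 2.2 with $\mu=4G^2\nu$ and $C_1H=1/(4G)$. A finite-rank projection satisfying (2.1) exists by Rellich's theorem. The upper bound is Theorem 5.1(a). For the last assertion take $G=\nu^{-2}$. ∎

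**Remark 5.4.** The example also bears on the resolution condition of [AOT]. On the region in Theorem 5.1(b), choose a finite-rank orthogonal projection $I_H$ satisfying (2.1) with $C_1H=d$. Hardy's inequality gives
$$\|w-I_Hw\|_{L^2(\Omega)}\le17d\,\|\nabla w\|\qquad(w\in H_0^1).$$
Yet no gain $\mu\ge0$ recovers the whole list. The no-slip proof in [AOT] uses the approximation inequality only on $H_0^1$. For interpolants in that sense, the condition $H^{-2}\gtrsim\lambda_1G^2$ cannot be relaxed, uniformly over domains, by more than a factor $C(\log G)^2$.

## 6. Discussion

The energy estimate behind (1.3) allows all of the enstrophy to sit at a single unobserved spot. Our channel shows that this can nearly happen for steady flows, because pressure concentrates the work of a weak, widely spread force in the throat. The wall layer then plays a second role: it provides a closed path for the flux of the error. The bound $|a|\ge c/M$ measures this effect and does not depend on the gain.

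The theorem has three limitations. It concerns static feedbacks as in Definition 2.1 and does not exclude other recovery algorithms. It does not quantify the persistent error $r$. Finally, the domain changes with $G$, and its area is of order $G^2/\lambda_1$. Any improvement of the exponent in (1.3) must therefore use geometric information beyond $\lambda_1$ and $C_p$.

Normalizing by area does not restore the exponent $-1/2$. In the units of Section 3, $|\Omega|\asymp NL^4$, so $\|f\||\Omega|/\nu^2\le G'$ with $G'=CN^{3/2}L^3$. Failure then occurs at
$$d\,|\Omega|^{-1/2}\le C(G')^{-2/3}\log G'.$$
We do not determine the optimal exponent for one fixed smooth domain, or whether the logarithm in Corollary 5.3 is needed.
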